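\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Net}{\mathtt{NN}^{\phi}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\bard}{\overline{\mathrm{d}}}
\newcommand{\eps}{\varepsilon}

\title{Any-Dimensional Invariant Universality by Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models for sets, graphs, and point clouds accept inputs of every size, so one would like a single model to approximate a target on all sizes at once. Yao, Levin, and D\'iaz proved that this is possible on four limit spaces: sequences, probability measures, graphons, and point clouds modulo orthogonal maps. We give a simpler proof of all four statements. We check that the elementary features of each architecture distinguish two fixed inputs, and only afterwards approximate, in finite dimensions. For sets, this removes the auxiliary function classes and the uniform tail estimates. For point clouds, universality becomes a corollary of the graph case, which we prove by a fourth-moment bound. The only approximation theorems we quote are those of Stone--Weierstrass and of Leshno, Lin, Pinkus, and Schocken. For measures, the argument also allows more general activations.
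\end{abstract}

\section{Introduction}

A classical universal approximation theorem concerns inputs of one dimension. Architectures such as DeepSets \cite{zaheer} and graph neural networks use the same parameters in every dimension. When their outputs are consistent across sizes, they define functions on a limit space that contains all finite inputs \cite{lmdv}. Yao, Levin, and D\'iaz \cite{yld} showed that suitable architectures are dense among the continuous invariant functions on compact parts of such spaces. Their main result has four parts \cite[Theorems 4.3, 4.6, 4.10, 4.13]{yld}, and three of these rest on a specialized approximation theorem from elsewhere. This leads us to ask:
\begin{center}
\fbox{\emph{Does any-dimensional universality need more than classical approximation theory?}}
\end{center}
It does not. The features that these architectures compute exactly already tell inputs apart. Verifying this involves two inputs at a time, so it requires no estimate that is uniform over a compact set.

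\paragraph{Main contributions.}
\begin{itemize}
\item[] (\textbf{\emph{A simpler proof}}) We prove all four parts without using any result of \cite{yld}. Table~\ref{tab} compares the arguments. The graph proof in \cite{yld} is shorter on the page than ours because it quotes the density of homomorphism densities, which is equivalent to the theorem. We prove that density, and then use it again for point clouds.
\item[] (\textbf{\emph{A weaker hypothesis}}) For measures with finite $p$th moment, \cite{yld} requires the non-polynomial activation to be Lipschitz and asymptotically polynomial at $\pm\infty$. We need only continuity and growth of order at most $p$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2cm}p{8.4cm}p{4.9cm}@{}}
\toprule
Inputs & Ingredients in \cite{yld} & Replaced here by\\
\midrule
Sequences & Description of compact sets, an auxiliary algebra, bump functions, two nested network approximations & Reading off the atoms of a measure\\[2pt]
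Measures & The same, together with a truncation and van Nuland's noncompact approximation theorem \cite{nuland} & One Fourier identity\\[2pt]
Graphs & Density of homomorphism densities, quoted from \cite{dgkr} & One fourth-moment bound\\[2pt]
Point clouds & Two characterizations of weak isomorphism \cite[Cor.~10.34, 10.35]{lovasz}, an operator singular value decomposition, universality of graphon networks \cite{hj} & The graph case and one weak limit\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

\paragraph{Outline.} After discussing earlier work, we fix notation in Section~\ref{sec:prelim} and describe the method in Section~\ref{sec:recipe}. Section~\ref{sec:inst} applies it to each architecture, and Section~\ref{sec:end} discusses its limits. Appendices~\ref{app:sets}--\ref{app:clouds} contain the proofs for Section~\ref{sec:inst} in full.

\subsection{Related work}

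The theorems are those of \cite{yld}, and the devices we use have precedents, which we now list. Our contribution is the shorter route through them.

\paragraph{Universality.} Applying Stone--Weierstrass to products of features goes back to Hornik, Stinchcombe, and White \cite{hsw}. The closest predecessor of our argument for sets is due to Pevn\'y and Kova\v{r}\'ik \cite{pk}, who treat pooling networks for measures on a fixed compact subset of $\RR^k$; see also \cite{bh}. Lemma~\ref{lem:readout} is an abstract form of their reasoning. Hornik \cite{hornik} showed that bounded nonconstant activations distinguish finite measures. Approximation on noncompact domains in weighted norms is developed in \cite{cst,ns}. Our identity \eqref{eq:ridge} is a ridgelet representation in the sense of Sonoda and Murata \cite{sm}, obtained by the Fourier slice method \cite{sii}.

\paragraph{Graph limits and Gram kernels.} Lemma~\ref{lem:graph} is a theorem of Borgs, Chayes, Lov\'asz, S\'os, and Vesztergombi \cite{bclsv}. Our proof follows the known route through sampling and step functions \cite[\S4.9]{zhao}, which to our recollection originates with Schrijver. It controls the cut norm by four-cycles, as in the theory of quasirandom graphs \cite{cgw}. Levin and Chandrasekaran \cite{lc} use sampling to obtain generalization and sketching rates for any-dimensional models. The Lipschitz bound and the injectivity in Lemma~\ref{lem:gram} are essentially contained in work of Lei \cite{lei}, who derives identifiability from a representation theorem for exchangeable arrays. We instead take a weak limit of couplings, a device familiar for Gromov--Wasserstein and cut distances \cite{memoli,janson}.

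\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Fix $p\in[1,\infty)$ and a norm $\|\cdot\|$ on $\RR^k$. For a compact metric space $K$, the space $C(K)$ carries the supremum norm. A class of models is \emph{dense} in $C(K)$ if every element of $C(K)$ is a uniform limit of continuous members of the class. We write $\Net_{r,k}$ for the networks $L_2\circ\phi\circ L_1\colon\RR^k\to\RR^r$ of arbitrary width, where $L_1,L_2$ are affine and $\phi$ acts entrywise. The group of measure-preserving bijections of $[0,1]$ is $S_{[0,1]}$, and $U^\tau(t_1,\dots,t_m)=U(\tau(t_1),\dots,\tau(t_m))$ for $\tau\in S_{[0,1]}$.

The space $\cP_p(\RR^k)$ of probability measures with finite $p$th moment carries the Wasserstein distance $\Wass_p$. We use two textbook facts \cite[Ch.~6]{villani}. First, $\mu\mapsto\int g\,d\mu$ is $\Wass_p$-continuous when $g$ is continuous and $|g(x)|\le C(1+\|x\|^p)$. Second, the probability measures on a closed ball form a compact set.

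\paragraph{Orbit spaces.} Let a group $G_\infty$ act by linear isometries on a normed space, and put
\[
\bard(x,y)=\inf_{g\in G_\infty}\|g\cdot x-y\|.
\]
Identifying points at distance zero gives the orbit space. The image of a set $K$ in it is denoted $K/G_\infty$, and is compact if $K$ is. An invariant norm-continuous function is $\bard$-continuous, because $\bard(x_n,x)\to0$ means that $g_n\cdot x_n\to x$ for some $g_n$. Like \cite{yld}, we work with the concrete descriptions of the four orbit spaces given in \cite{lmdv}, which we recall in Section~\ref{sec:inst}.

\section{Why is separation enough?}\label{sec:recipe}

We rely on two classical results.

\begin{theorem}[Stone--Weierstrass]\label{thm:sw}
If $K$ is a compact metric space, every subalgebra of $C(K)$ that contains the constants and separates points is dense.
\end{theorem}

\begin{theorem}[Leshno--Lin--Pinkus--Schocken \cite{llps}]\label{thm:uat}
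If $\phi\colon\RR\to\RR$ is continuous and not a polynomial, then the functions $z\mapsto\phi(w\cdot z+b)$, with $w\in\RR^r$ and $b\in\RR$, span a dense subspace of $C(E)$ for every compact $E\subseteq\RR^r$.
\end{theorem}

Together they turn any separating family into a universal class.

\begin{lemma}[Readout]\label{lem:readout}
Let $K$ be a compact metric space, let $\cH\subseteq C(K)$ be a nonempty family that separates points, and let $\phi$ be continuous and non-polynomial. Then the functions $\sigma(h_1,\dots,h_r)$, with $r\ge1$, $h_j\in\cH$, and $\sigma\in\Net_{1,r}$, are dense in $C(K)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:sw}, the functions $P(h_1,\dots,h_r)$ with $P$ a polynomial are dense. By Theorem~\ref{thm:uat}, networks approximate $P$ uniformly on the compact set $(h_1,\dots,h_r)(K)$.
\end{proof}

\paragraph{A recipe.} The features $h_j$ are never approximated, and nothing about $K$ is used except that it is compact. We therefore proceed as follows.
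\begin{itemize}
\item[] \textbf{Step 1 (Features).} Identify continuous invariant features that the model computes exactly.
\item[] \textbf{Step 2 (Separation).} Show that two inputs with equal features are at distance zero.
\item[] \textbf{Step 3 (Universality).} Conclude with the two classical theorems.
\end{itemize}

\section{Instantiations}\label{sec:inst}

\subsection{Set functions}\label{sec:sets}

Both set architectures integrate a network against a measure attached to the input. The following lemma, proved in Appendix~\ref{app:neurons}, says that single neurons determine this measure.

\begin{lemma}[Neurons separate measures]\label{lem:neurons}
Let $\phi$ be continuous and non-polynomial, and let $\nu$ be a finite signed Borel measure on $\RR^k$. Assume that either
\begin{itemize}
\item[(i)] $\nu$ has compact support, or
\item[(ii)] $|\phi(t)|\le C(1+|t|^p)$ for some $C$, and $\int\|x\|^p\,d|\nu|<\infty$.
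\end{itemize}
If $\int\phi(w\cdot x+b)\,d\nu(x)=0$ for all $w\in\RR^k$ and $b\in\RR$, then $\nu=0$.
\end{lemma}

\subsubsection{Universality over sequences}

Here $G_\infty$ acts on $\ell_p(\RR^k)$ by permutations that move finitely many entries. The class $\cF_{\mathrm{DS}}$ consists of the maps
\[
X\mapsto\sigma\Big(\sum_{i=1}^\infty\|X_i\|^p\rho(X_i)\Big),
\qquad r\ge1,\quad \rho\in\Net_{r,k},\quad\sigma\in\Net_{1,r}.
\]

\paragraph{Step 1 (Features).} The sum above equals $\int\rho\,d\nu_X$, where $\nu_X=\sum_i\|X_i\|^p\delta_{X_i}$ is finite and compactly supported. Our features are the maps $X\mapsto\int\phi(w\cdot x+b)\,d\nu_X(x)$.

\paragraph{Step 2 (Separation).} The features determine $\nu_X$ by Lemma~\ref{lem:neurons}(i), and the atoms of $\nu_X$ list the nonzero entries of $X$ with their multiplicities.

\paragraph{Step 3 (Universality).} This gives \cite[Theorem 4.3]{yld}; the proof is in Appendix~\ref{app:seq}.

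\begin{theorem}[Sequences]\label{thm:seq}
If $\phi$ is continuous and non-polynomial, then $\cF_{\mathrm{DS}}$ is dense in $C(K/G_\infty)$ for every compact $K\subseteq\ell_p(\RR^k)$.
\end{theorem}

\subsubsection{Universality over measures}

Now the orbit space is $(\cP_p(\RR^k),\Wass_p)$. The class $\cF_{\overline{\mathrm{DS}}}$ consists of the maps $\mu\mapsto\sigma(\int\rho\,d\mu)$, with $\rho$ and $\sigma$ as above.

\paragraph{Step 1 (Features).} We take the maps $\mu\mapsto\int\phi(w\cdot x+b)\,d\mu(x)$.

\paragraph{Step 2 (Separation).} Lemma~\ref{lem:neurons}(ii) applies to the difference of two inputs.

\paragraph{Step 3 (Universality).} The next theorem is proved in Appendix~\ref{app:meas}. It contains \cite[Theorem 4.6]{yld}, since every Lipschitz function satisfies the growth bound.

\begin{theorem}[Measures]\label{thm:meas}
If $\phi$ is continuous and non-polynomial with $|\phi(t)|\le C(1+|t|^p)$, then $\cF_{\overline{\mathrm{DS}}}$ is dense in $C(Q)$ for every compact $Q\subseteq\cP_p(\RR^k)$.
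\end{theorem}

The growth bound is needed for the models to be defined on all of $\cP_p(\RR^k)$. If it fails, choose $t_j$ with $|\phi(t_j)|\ge2^j(1+|t_j|^p)$, and put mass proportional to $2^{-j}/(1+|t_j|^p)$ at $t_je_1$. This measure has a finite $p$th moment but does not integrate $\phi(x_1)$.

\subsection{Graph functions}\label{sec:graphs}

A graphon is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. The cut norm and cut distance are
\[
\|D\|_\square=\sup_{I,J\subseteq[0,1]}\Big|\int_{I\times J}D\Big|,
\qquad
\delta_\square(U,W)=\inf_{\tau\in S_{[0,1]}}\|U-W^\tau\|_\square,
\]
and $\cW_0$ is the space of graphons modulo distance zero. The class $\cF_{\cW}$ is the linear span of the functions
\begin{equation}\label{eq:h}
h_m^{a,b}(W)=\int_{[0,1]^m}\prod_{1\le i<j\le m}\big(a_{ij}W(t_i,t_j)+b_{ij}\big)\,dt,
\qquad m\ge2,\quad a_{ij},b_{ij}\in\RR.
\end{equation}

\paragraph{Step 1 (Features).} The features are the functions \eqref{eq:h}. They include the probability of drawing any given finite graph from $W$.

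\paragraph{Step 2 (Separation).} A large graph drawn from $W$ is close to $W$. This yields the next lemma, proved in Appendix~\ref{app:graphsep}.

\begin{lemma}[Separation of graphons]\label{lem:graph}
If all the functions \eqref{eq:h} agree at graphons $U$ and $W$, then $\delta_\square(U,W)=0$.
\end{lemma}

\paragraph{Step 3 (Universality).} A product of features is a feature, so no readout network is needed. The proof is in Appendix~\ref{app:graph}.

\begin{theorem}[Graphs]\label{thm:graph}
The class $\cF_{\cW}$ is dense in $C(K)$ for every compact $K\subseteq(\cW_0,\delta_\square)$.
\end{theorem}

Lov\'asz and Szegedy \cite{ls} proved that $(\cW_0,\delta_\square)$ is itself compact, and the choice $K=\cW_0$ is \cite[Theorem 4.10]{yld}. We use their theorem, which \cite{yld} also quotes, only to allow this choice.

\subsection{Point cloud functions}\label{sec:clouds}

Let $\|\cdot\|$ be Euclidean, and let $B\subseteq\RR^k$ be the closed ball of radius $R>0$ about the origin. Let $K_R$ be the set of $X\in L^2([0,1];\RR^k)$ with values in $B$, and write $\mu_X$ for the law of $X$. The orbit metric is
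\[
\bard(X,Y)=\inf_{O\in\mathrm O(k)}\ \inf_{\tau\in S_{[0,1]}}\|OX-Y^\tau\|_2
=\inf_{O\in\mathrm O(k)}\Wass_2(O_\#\mu_X,\mu_Y).
\]
Thus $K_R/G_\infty$ is a continuous image of the probability measures on $B$, and so is compact. The class $\cF_{PC}^\varrho$ consists of the maps $X\mapsto I(W_X)$, where
\[
W_X(s,t)=\frac{\langle X(s),X(t)\rangle}{2R^2}+\frac12
\]
is the Gram graphon and $I$ is an invariant graphon network \cite{hj}:
\begin{equation}\label{eq:ign}
I(W)=\sum_{l=1}^M L_l^{(2)}\Big(\varrho\big(L_l^{(1)}W+b_l^{(1)}\big)\Big)+b^{(2)}.
\end{equation}
The biases are real, and the orders $k_l$ are arbitrary. The maps $L_l^{(1)}\colon L^2([0,1]^2)\to L^2([0,1]^{k_l})$ and $L_l^{(2)}\colon L^2([0,1]^{k_l})\to\RR$ are bounded, linear, and $S_{[0,1]}$-equivariant.

\paragraph{Step 1 (Features).} Our feature is $W_X$ itself. Whereas \cite{yld} compares Gram graphons in an $L^2$ distance, we use the cut distance, so that Theorem~\ref{thm:graph} applies.

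\paragraph{Step 2 (Separation).} The Gram graphon loses no information, as we prove in Appendix~\ref{app:gram}.

\begin{lemma}[Gram embedding]\label{lem:gram}
The map $X\mapsto W_X$ is a homeomorphism from $K_R/G_\infty$ onto a compact subset of $(\cW_0,\delta_\square)$.
\end{lemma}

\paragraph{Step 3 (Universality).} A member of $\cF_{\cW}$ is the integral of a polynomial in finitely many edge weights. Replacing this polynomial by an ordinary network produces a model of the form \eqref{eq:ign}. We obtain \cite[Theorem 4.13]{yld}; the proof is in Appendix~\ref{app:cloud}.

\begin{theorem}[Point clouds]\label{thm:cloud}
If $\varrho$ is continuous and non-polynomial, then $\cF_{PC}^\varrho$ is dense in $C(K_R/G_\infty)$.
\end{theorem}

\section{Conclusions and future work}\label{sec:end}

The four universality theorems of \cite{yld} follow from classical approximation once exact features are known to separate inputs. Our proof is qualitative: it bounds neither the width nor the tensor order needed for a given accuracy. Combining it with sampling rates such as those of \cite{lc} may give such bounds. It also treats only invariant scalar outputs, so the question of equivariant outputs raised in \cite{yld} is not addressed.

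\appendix

\section{Proofs for Section~\ref{sec:sets}}\label{app:sets}

\subsection{Proof of Lemma~\ref{lem:neurons}}\label{app:neurons}

In case (i), Theorem~\ref{thm:uat} shows that $\nu$ annihilates every continuous function on its support, so $\nu=0$.

In case (ii), we write each $g\in C_c^\infty(\RR^k)$ as a mixture of neurons. We use the convention $\widehat u(\xi)=\int u(z)e^{-i\xi\cdot z}\,dz$. The tempered distribution $\phi$ is not a polynomial, so its Fourier transform is not supported in $\{0\}$. Hence there is a complex Schwartz function $\psi$ with $\widehat\psi\in C_c^\infty(\RR\setminus\{0\})$ and $\int\phi\psi=1$.

The function $(y,s)\mapsto g(y/s)\widehat\psi(s)$, taken to be zero at $s=0$, lies in $C_c^\infty(\RR^{k+1})$. It therefore equals $\widehat\alpha$ for a Schwartz function $\alpha(w,b)$. For fixed $x$, the function $\alpha_x(t)=\int\alpha(w,t-w\cdot x)\,dw$ has Fourier transform $\widehat\alpha(sx,s)=g(x)\widehat\psi(s)$. Thus $\alpha_x=g(x)\psi$, and
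\begin{equation}\label{eq:ridge}
\iint\alpha(w,b)\,\phi(w\cdot x+b)\,dw\,db=\int\alpha_x(t)\phi(t)\,dt=g(x).
\end{equation}
Since $|\phi(w\cdot x+b)|\le C'(1+\|w\|+|b|)^p(1+\|x\|^p)$, Fubini's theorem lets us integrate \eqref{eq:ridge} against $\nu$. This gives $\int g\,d\nu=0$ for every $g\in C_c^\infty(\RR^k)$, so $\nu=0$.\qed

\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

Let $g$ be continuous, and let $X^n\to X$ in $\ell_p(\RR^k)$. All entries lie in one ball, so $g(X_i^n)\to g(X_i)$ boundedly and uniformly in $i$. The weights $(\|X_i^n\|^p)_i$ converge in $\ell_1$ by Scheff\'e's lemma. Hence the invariant map $X\mapsto\int g\,d\nu_X$ is continuous, and all features and models belong to $C(K/G_\infty)$.

Suppose that $X$ and $Y$ have the same features. Then $\nu_X=\nu_Y$ by Lemma~\ref{lem:neurons}(i), so each $v\ne0$ occurs exactly $\nu_X(\{v\})/\|v\|^p$ times in both sequences. Replace all entries of norm at most $\eps$ by zero. The two resulting sequences have finite support and differ by a finite permutation. They tend to $X$ and $Y$ as $\eps\to0$, so $\bard(X,Y)=0$.

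Lemma~\ref{lem:readout} now applies. Its approximants belong to $\cF_{\mathrm{DS}}$, with $\rho(x)=(\phi(w_j\cdot x+b_j))_{j\le r}$.\qed

\subsection{Proof of Theorem~\ref{thm:meas}}\label{app:meas}

The growth bound makes all features and models $\Wass_p$-continuous. Lemma~\ref{lem:neurons}(ii), applied to $\nu=\mu-\mu'$, shows that the features separate any two distinct measures $\mu,\mu'\in Q$. Apply Lemma~\ref{lem:readout}, again with $\rho(x)=(\phi(w_j\cdot x+b_j))_{j\le r}$.\qed

\section{Proofs for Section~\ref{sec:graphs}}\label{app:graphs}

For bounded measurable real functions $u$ and $v$, we have
\begin{equation}\label{eq:cut}
\Big|\iint D(s,t)u(s)v(t)\,ds\,dt\Big|\le4\|u\|_\infty\|v\|_\infty\|D\|_\square.
\end{equation}
To see this, split $u$ and $v$ into positive and negative parts, and write each part as the integral of the indicators of its superlevel sets.

We identify a symmetric $m\times m$ matrix $D$ with the corresponding step function on the uniform grid. Its integral over $I\times J$ is $m^{-2}u^\top Dv$ for some $u,v\in[0,1]^m$, so
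\begin{equation}\label{eq:trace}
\|D\|_\square^4\le m^{-4}\|D\|_{\mathrm{op}}^4\le m^{-4}\operatorname{tr}D^4
=m^{-4}\sum_{i,j,q,r}D_{ij}D_{jq}D_{qr}D_{ri}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graphsep}

Draw $t_1,t_2,\dots$ independently and uniformly from $[0,1]$. Given these points, join each pair $i<j$ independently with probability $W(t_i,t_j)$. Let $A_m$ be the adjacency matrix on the first $m$ vertices. The probability that $A_m$ is a given graph equals $h_m^{a,b}(W)$, where $(a_{ij},b_{ij})$ is $(1,0)$ on its edges and $(-1,1)$ on its non-edges. So sampling from $U$ gives $A_m$ the same law. It suffices to prove that
\[
\EE\,\delta_\square(A_m,W)\to0.
\]
Indeed, the same argument then gives $\EE\,\delta_\square(A_m,U)\to0$, and the triangle inequality gives $\delta_\square(U,W)=0$.

Fix $\eps>0$, and choose a graphon $S$, constant on the cells of a uniform $n\times n$ grid, with $\|W-S\|_1\le\eps$. Put $S_m=(S(t_i,t_j))_{i,j\le m}$. After the sample is sorted, $S_m$ is just $S$ with each of its $n$ intervals resized to the fraction of sample points that it contains. These fractions tend to $1/n$ almost surely, so $\EE\,\delta_\square(S_m,S)\to0$.

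Now apply \eqref{eq:trace} to $D=A_m-S_m$, whose entries lie in $[-1,1]$. At most $6m^3$ terms have a repeated index. By the conditional independence of the edges, every other term has expectation
\[
\int_{[0,1]^4}\prod_{i\in\mathbb Z/4}(W-S)(s_i,s_{i+1})\,ds\le\|W-S\|_1\le\eps.
\]
Thus $\EE\|A_m-S_m\|_\square\le(\eps+6/m)^{1/4}$. Passing from $A_m$ to $W$ through $S_m$ and $S$, we get $\limsup_m\EE\,\delta_\square(A_m,W)\le\eps^{1/4}+\eps$. Let $\eps\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

For continuity, replace $W$ by $U$ in \eqref{eq:h} one factor at a time. When the factor $ij$ is replaced, no other factor involves both $t_i$ and $t_j$. Fixing the remaining variables and applying \eqref{eq:cut} bounds the change by $C_{a,b}\|W-U\|_\square$. Since $h_m^{a,b}$ is invariant, it is $\delta_\square$-continuous.

The product of two features on $m$ and $m'$ vertices is a feature on $m+m'$ vertices: use the parameters $(0,1)$ on all pairs that join the two blocks. Using $(0,1)$ on every pair gives the constant $1$. So $\cF_{\cW}$ is an algebra containing the constants. It separates points by Lemma~\ref{lem:graph}, and Theorem~\ref{thm:sw} applies.\qed

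\section{Proofs for Section~\ref{sec:clouds}}\label{app:clouds}

\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

We have $W_{OX}=W_X$, $W_{Y^\tau}=W_Y^\tau$, and
\[
\|W_X-W_Y\|_\square\le\|W_X-W_Y\|_1\le\|X-Y\|_2/R.
\]
So the map is well defined and continuous on the compact space $K_R/G_\infty$. It remains to prove that it is injective.

Suppose that $\delta_\square(W_X,W_Y)=0$, and choose rearrangements $Y_n=Y^{\tau_n}$ with $\|W_X-W_{Y_n}\|_\square\to0$. Let $\pi_n$ be the joint law of $(X,Y_n)$ on $B\times B$. After passing to a subsequence, $\pi_n$ converges weakly to some $\pi$. For $z=(x,y)$ and $z'=(x',y')$, put $\Delta(z,z')=\langle x,x'\rangle-\langle y,y'\rangle$. For continuous $u$ and $v$ on $B\times B$, inequality \eqref{eq:cut} gives
\[
\Big|\iint\Delta(z,z')u(z)v(z')\,d\pi_n(z)\,d\pi_n(z')\Big|
\le8R^2\|u\|_\infty\|v\|_\infty\|W_X-W_{Y_n}\|_\square\to0.
\]
The same integral against $\pi\otimes\pi$ therefore vanishes. Since $\Delta$ is continuous, taking $u$ and $v$ to be narrow nonnegative bumps shows that $\Delta(z,z')=0$ for all $z,z'\in\operatorname{supp}\pi$, including $z=z'$.

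Consequently, $\|\sum_ic_ix_i\|=\|\sum_ic_iy_i\|$ for all finite families $(x_i,y_i)\in\operatorname{supp}\pi$ and $c_i\in\RR$. So $\sum_ic_ix_i\mapsto\sum_ic_iy_i$ is a well-defined linear isometry between subspaces of $\RR^k$, and it extends to some $O\in\mathrm O(k)$. Then $y=Ox$ on $\operatorname{supp}\pi$, and
\[
\bard(X,Y)^2\le\lim_n\|OX-Y_n\|_2^2=\int\|Ox-y\|^2\,d\pi(x,y)=0.
\]
This proves injectivity.\qed

\subsection{Proof of Theorem~\ref{thm:cloud}}\label{app:cloud}

Let $f\in C(K_R/G_\infty)$ and $\eps>0$. By Lemma~\ref{lem:gram} and Theorem~\ref{thm:graph}, there is $h\in\cF_{\cW}$ with $|f(X)-h(W_X)|\le\eps$ for all $X\in K_R$. After adding unused integration variables to its summands, we can write
\[
h(W)=\int_{[0,1]^m}P(z_W(t))\,dt,
\qquad z_W(t)=\big(W(t_i,t_j)\big)_{i<j}\in[0,1]^{\binom m2},
\]
for a single $m$ and a polynomial $P$. By Theorem~\ref{thm:uat}, some network $\sum_{l\le M}c_l\,\varrho(w_l\cdot z+b_l)$ is within $\eps$ of $P$ on this cube. Hence
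\[
I(W)=\sum_{l=1}^M c_l\int_{[0,1]^m}\varrho\big(w_l\cdot z_W(t)+b_l\big)\,dt
\]
satisfies $|f(X)-I(W_X)|\le2\eps$ for all $X\in K_R$.

This $I$ has the form \eqref{eq:ign}, with $L_l^{(1)}W=w_l\cdot z_W$ and $L_l^{(2)}U=c_l\int U$. Indeed, for $i<j$ the map $W\mapsto W(t_i,t_j)$ is an equivariant isometry from $L^2([0,1]^2)$ into $L^2([0,1]^m)$, and integration is bounded and invariant. Finally, $X\mapsto I(W_X)$ is invariant, and it is continuous by bounded convergence, because $L^2$ convergence of $X$ implies convergence of $W_X$ in measure.\qed

\end{document}
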